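# Exploration Separation Is Nearly Optimal for Truthful Demand Response with a Black-Box Approximate Solver

Claude

*Autonomous unpublished manuscript*

## Abstract

A company that buys demand reduction from many consumers at once must learn their reliability, elicit their costs, and solve a hard dispatch problem. Suppose it can test all consumers together, and has a solver that is truthful and $\alpha$-approximate when reliabilities are known. The exploration-separated design of Jain, Narayanaswamy, and Narahari then gives a truthful mechanism with $\alpha$-regret $\tilde O(T^{2/3})$ over $T$ slots.

We prove that, for every fixed $\alpha<1$, every truthful mechanism that uses the solver as a black box has worst-case $\alpha$-regret $\Omega(T^{2/3})$. The bound covers randomized mechanisms with arbitrary payments that are truthful only in expectation. It uses offers of variable size, and needs a number of consumers at least logarithmic in $T$ and in the number of solver calls.

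We also show that relaxing truthfulness removes the barrier. If the solver's guarantees extend a fixed margin beyond the range of bids, a mechanism for $n$ consumers attains $\alpha$-regret $\tilde O(\sqrt{nT})$ while no consumer can gain more than $\tilde O(T^{7/8})$ by lying.

## Introduction

Jain, Narayanaswamy, and Narahari (2014) modeled demand response (DR) as a multiarmed bandit (MAB) mechanism design problem. Their mechanism, MAB-MDR, first makes offers that ignore the bids. It then freezes its estimates and runs an auction in every remaining slot. It is truthful and has regret of order $T^{2/3}$, up to logarithms. They left two questions: how to make offers to many clusters of consumers at once, and whether the cost of separating exploration from exploitation is justified.

For single-winner linear problems, this cost is avoidable. Randomized truthful mechanisms achieve regret $\tilde O(\sqrt T)$ (Babaioff, Kleinberg, and Slivkins 2015). With many winners, the dispatch problem is typically NP-hard and is solved approximately. Approximation is compatible with $\tilde O(\sqrt T)$ regret (Agarwal et al. 2024), and monotone approximation algorithms are compatible with truthfulness. Thus any two of learning, truthfulness and approximation can be combined. We show that combining all three has a price.

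Our contributions, in the model defined below, are as follows.

- **A lower bound (Theorem 4, the main result).** Fix $\alpha<1$. A truthful black-box mechanism that makes $Q$ solver calls has $\alpha$-regret $\Omega(T^{2/3})$ once the number of consumers exceeds a constant times $\log(QT)$. Exploration separation matches this up to a factor $\log^{1/3}(nT)$.
- **A tradeoff.** Under the same conditions, regret $R$ below this threshold lets some consumer gain $\Omega\big(T/(\sqrt R\log^2(QT))\big)$ by lying. Exact solvers are not subject to this tradeoff (Proposition 1).
- **A mechanism with vanishing incentives to lie (Theorems 1–3).** Given a monotone solver that also accepts costs slightly outside the bid range, it has $\alpha$-regret $\tilde O(\sqrt{nT})$. It is individually rational, makes polynomially many solver calls, and limits the gain from lying to $\tilde O(T^{7/8})$.

## Modeling Offers for Demand Response

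There are $n$ consumers and $T$ slots. Consumer $i$ has a private cost per unit reduction (CPR) $c_i\in[1,2]$ and an unknown acceptance rate (AR) $\lambda_i\in[1/4,1]$. She bids $\hat c_i\in[1,2]$ once, at the start. When asked for a reduction $x_i>0$, she delivers it with probability $\lambda_i$, independently across consumers and slots. The company observes responses only from consumers with $x_i>0$.

In slot $t$ the company sees a shortage $e^t$ and chooses a *dispatch* $a=(x,g,b)$. Here $x\in\mathbb R^n_{\ge0}$ lists the requested reductions, which we call offers, and $g\ge0$ is backup generation. The number $b$ is the base utility net of generation and network costs.

The dispatch must belong to a compact feasible set $F^t$. Feasible dispatches satisfy $\sum_ix_i\le K$, $|e^t-g|\le K$ and $|b|\le K$ for a known $K\ge1$. The company knows one feasible *test dispatch*, which has $x_i>0$ for all $i$. Its other knowledge of $F^t$ comes from a solver.

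## Utility Model

A consumer's utility is her payment minus $c_i$ times her delivered reduction. We use the quadratic shortage cost of Jain et al. and define welfare by

$$W^t(a;c,\lambda)=b-\Big(e^t-g-\sum_ix_i\lambda_i\Big)^2-\sum_ic_ix_i\lambda_i. \tag{1}$$

We call the squared quantity the *residual*. Let $\mathrm{OPT}^t(c,\lambda)$ be the maximum of (1) over $F^t$.

**Definition 1 (Solver).** A solver $A^t$ maps each *query* $(c,\theta)\in[0,3]^n\times[1/4,1]^n$ to a dispatch in $F^t$, and has two properties.

- *Approximation:* $W^t(A^t(c,\theta);c,\theta)\ge\alpha\,\mathrm{OPT}^t(c,\theta)$, where $0<\alpha\le1$.
- *Monotonicity:* the offer to $i$ is nonincreasing in $c_i$.

Monotonicity makes the solver truthfully implementable when ARs are known (Myerson 1981; Archer and Tardos 2001). The solver's cost range exceeds the bid range. This margin is used by our adaptive mechanism, and it only strengthens the lower bound.

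An *instance* consists of the shortages, feasible sets, test dispatches and solvers, all fixed in advance.

**Definition 2 (Black-box mechanism).** A black-box mechanism makes at most $Q$ adaptive solver queries in total. In each slot it executes the test dispatch or a dispatch returned by that slot's solver. If slots are identical, it may reuse dispatches. Its randomization, other computation and payments are unrestricted.

**Definition 3 (Incentives).** A mechanism is *$\Gamma$-truthful* if, for every instance, ARs and bids of the others, no consumer can increase her expected total utility by more than $\Gamma$ by misreporting. The expectation covers both the responses and the mechanism's randomness. *Truthful* means $\Gamma=0$.

A mechanism is *dominant strategy incentive compatible* (DSIC) if misreporting does not help for any realization. It is *individually rational* (IR) if a truthful consumer never has negative utility.

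## Related Work on MAB Problems

Babaioff, Sharma, and Slivkins (2009) and Devanur and Kakade (2009) proved $T^{2/3}$ lower bounds for deterministic mechanisms that are truthful for every realization. Their obstacle is that payments depend on unobserved responses. Babaioff, Kleinberg, and Slivkins (2015) overcame it for welfare by randomizing. Kandasamy et al. (2023) proved a $T^{2/3}$ bound for a regret that also measures the accuracy of VCG payments. Our obstacle concerns the allocation alone, so no payment rule removes it.

Approximation oracles and $\alpha$-regret are standard in combinatorial bandits (Chen, Wang, and Yuan 2013; Agarwal et al. 2024). Harada, Kawase, and Sumita (2026) study learning with non-monotone objectives. Li, Hu, and Li (2020) and Jain and Gujar (2020) study subset selection in DR. Chen, Feng, and Zhao (2026) study approximately truthful contextual procurement. To our knowledge they also use the idea of freezing prices while the allocation keeps learning.

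The closest lower bound is that of Chawla, Immorlica, and Lucier (2012). They show that an arbitrary approximation algorithm cannot be made truthful in a black-box way. We borrow their use of monotonicity along a chain of bid profiles, and we hide a random partition as in Feige, Mirrokni, and Vondrák (2011). In our setting the solver is already truthful, so there is no difficulty when ARs are known. The new task is to build a solver that is monotone for every AR estimate, although no fast learner that uses it is monotone.

Our adaptive mechanism builds lotteries from approximate solutions, following Carr and Vempala (2002), Kakade, Kalai, and Ligett (2009), and Lavi and Swamy (2011).

## Social Welfare Regret

Under truthful bids, the $\alpha$-regret of a mechanism that executes $a^1,\dots,a^T$ is

$$\sum_{t=1}^T\Big(\alpha\,\mathrm{OPT}^t(c,\lambda)-\mathbb E\,W^t(a^t;c,\lambda)\Big).$$

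A mechanism has *regret at most $R$* if this quantity is at most $R$ for every instance, $c$ and $\lambda$. Throughout, $O(\cdot)$ hides polynomial factors in $K$, and $L=\ln(2nT)$.

## BB-MDR: A Black-Box Mechanism

BB-MDR starts with $\tau$ test slots and then runs in one of two modes. The *separated* mode is the direct extension of MAB-MDR. The *adaptive* mode keeps learning, but uses only the test data to set prices.

**Estimates.** Write $\bar v$ for $v$ rounded up to a multiple of $1/T$, and $\bar c$ for the rounded bids. Let $\hat\lambda$ be the empirical ARs after the tests. Let $\theta$ be the current empirical ARs, based on $N_i$ responses from consumer $i$. Both are clipped to $[1/4,1]$. Set

$$w_i=\sqrt{L/N_i},\qquad \tilde c_i=\bar c_i-7Kw_i/\theta_i,$$
$$\Delta=14K^2\sqrt{L/\tau},\qquad \sigma=\sqrt\Delta,\qquad \gamma=K\sigma+9\sigma\ln(2/\sigma).$$

We require $\tau\ge3136K^4L$. Then $\Delta\le1/4$ and $\tilde c\in[1/2,2]^n$. Within a slot, abbreviate

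$$W(a)=W^t(a;\bar c,\lambda),\quad \hat W(a)=W^t(a;\bar c,\hat\lambda),\quad \tilde W(a)=W^t(a;\tilde c,\theta).$$

These functions extend linearly to lotteries over dispatches.

**Prices.** Let $a^0=A^t(\bar c,\hat\lambda)$. For $v\in[0,3]$, let $a^{i,v}=A^t((\bar v,\bar c_{-i}),\hat\lambda)$, and let $\phi_i(v)$ be its offer to $i$. Define

$$U_i(v)=\int_v^3\phi_i,\qquad P_i(y)=\min_{v\in[0,3]}\big(vy+U_i(v)\big).$$

The function $P_i$ is a price menu that does not depend on $i$'s bid. Her loss from being assigned quantity $y$, rather than her favorite quantity, is

$$\ell_i(y)=U_i(\hat c_i)-\big(P_i(y)-\hat c_iy\big)=\max_{v\in[0,3]}\int_{\hat c_i}^v(\phi_i-y). \tag{2}$$

This function is nonnegative, convex and 2-Lipschitz. By monotonicity it vanishes at $\phi_i(\hat c_i)$. Hence the convex set

$$B=\Big\{y\ge0:\ \sum_iy_i\le K,\ \ \ell_i(y_i)\le\gamma\ \text{ for all }i\Big\}$$

contains the offer vector of $a^0$.

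---

**Algorithm 1: BB-MDR**

In slots $t\le\tau$, execute the test dispatch and pay 2 per delivered unit. In each later slot:

1. In separated mode, set $\nu=a^0$ and go to step 5.
2. Let $a^+$ maximize $\hat W$ among the $a^{i,v}$. If $\hat W(a^+)\ge\hat W(a^0)+\sigma$, set $\nu=\sigma a^++(1-\sigma)a^0$ and go to step 5.
3. Set $u^1=0$. For $k=1,\dots,T$:
   - Let $a_k=A^t\big((\tilde c_i+u^k_i/\theta_i)_i,\ \theta\big)$, with offer vector $x^k$.
   - Choose $y^k\in\arg\max_{y\in B}\langle u^k,y\rangle$.
   - Let $u^{k+1}$ be the projection of $u^k+(x^k-y^k)/(16K\sqrt T)$ onto the Euclidean ball of radius $1/8$.
4. Let $D=\|\frac1T\sum_k(x^k-y^k)\|_2$ and $q=\min(1,8\Delta/D)$. Form the lottery $\mu=\frac qT\sum_ka_k+(1-q)a^0$. Let $\nu$ be whichever of $\mu$ and $a^0$ has larger $\tilde W$.
5. Execute a dispatch drawn from $\nu$. If $y_i>0$ is the mean offer to $i$ under $\nu$, pay her $\max\{P_i(y_i)/y_i,\hat c_i\}$ per delivered unit.

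---

All queries lie in the solver's domain, and there are $O(nT)$ of them per slot.

## Analysis of BB-MDR

**Lemma 1.** *For all bids and responses, $\ell_i(y_i)=0$ in separated mode and $\ell_i(y_i)\le2\gamma$ in adaptive mode.*

*Proof.* The loss is zero when $\nu=a^0$. In step 2 the mean offer moves by at most $K\sigma$, so the loss is at most $2K\sigma$. The mean offer vector of $\mu$ is within $qD\le8\Delta$ of a convex combination of points of $B$. Its loss is therefore at most $\gamma+16\Delta\le2\gamma$. □

**Theorem 1.** *BB-MDR is IR and never pays more than 3 per unit.*

*Proof.* The unit price is at least the bid. Taking $v=3$ gives $P_i(y)\le3y$. □

**Theorem 2.** *The separated mode is deterministic and DSIC. The adaptive mode is $4\gamma T$-truthful.*

*Proof.* Fix the other bids and the table of all potential responses. In each slot, $U_i$ and $P_i$ are then independent of $\hat c_i$. Let $\kappa$ be the bound in Lemma 1. By (2), $\hat c_iy_i\le P_i(y_i)+\kappa$.

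Consider a slot after the tests in which $i$ would accept. Under any bid, her expected utility is at most $P_i(y_i)+\kappa-c_iy_i\le U_i(c_i)+\kappa$. Under a truthful bid it is at least $U_i(c_i)-\kappa$. In all other slots her utility is independent of her bid. Summing over slots proves both claims. □

**Lemma 2.** *With probability at least $1-1/T$, every feasible $a$ in every slot $t>\tau$ satisfies*

$$|\hat W(a)-W(a)|\le\Delta/2,\qquad W(a)\le\tilde W(a)\le W(a)+14K\sum_ix_iw_i. \tag{3}$$

*Moreover, the executed dispatches always satisfy $\sum_{t>\tau}\sum_ix_i^tw_i^t=O(L\sqrt{nT})$.*

*Proof.* Hoeffding's inequality and a union bound give $|\theta_i-\lambda_i|\le w_i$ throughout, with the stated probability. Changing the $i$th AR by $\delta$ changes (1) by at most $7Kx_i|\delta|$. Since $\tilde W(a)=W^t(a;\bar c,\theta)+7K\sum_ix_iw_i$, this proves (3). By Cauchy–Schwarz, the last sum is at most $K\sqrt T\sqrt{nL(1+\ln T)}$. □

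The next lemma explains the algorithm. Either changing one bid exposes a dispatch good enough to pay for all estimation error, or $a^0$ is already good enough, or the scaled optimal offers lie in $B$.

**Lemma 3.** *Let $a^*$ maximize $W$ over $F^t$, and suppose (3) holds. In adaptive mode, $\tilde W(\nu)\ge\alpha W(a^*)-K/\sqrt T$.*

*Proof.* The approximation guarantee gives $\hat W(a^0)\ge\alpha\hat W(a^*)$. Thus

$$W(a^0)\ge\alpha W(a^*)-\Delta. \tag{4}$$

- *Case 1: step 2 applies.* Then $\hat W(\nu)\ge\alpha\hat W(a^*)+\Delta$, so $\tilde W(\nu)\ge W(\nu)\ge\alpha W(a^*)$.

- *Case 2: step 2 does not apply and $W(a^0)\ge\alpha W(a^*)$.* Step 4 gives $\tilde W(\nu)\ge\tilde W(a^0)\ge\alpha W(a^*)$.

- *Case 3: neither holds.* Then, for all $i$ and $v$,
$$\hat W(a^{i,v})\le\hat W(a^0)+\sigma\le\alpha\hat W(a^*)+2\sigma.$$

In Case 3, let $h$ be $\alpha$ times the offer vector of $a^*$. The approximation guarantee for $a^{i,v}$ yields

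$$(\bar v-\bar c_i)\hat\lambda_i\big(\phi_i(v)-h_i\big)\le\hat W(a^{i,v})-\alpha\hat W(a^*)\le2\sigma.$$

Therefore $(v-\hat c_i)(\phi_i(v)-h_i)\le8\sigma+K/T\le9\sigma$. By (2),

$$\ell_i(h_i)\le\int_0^2\min(K,9\sigma/z)\,dz\le\gamma.$$

So $h\in B$. The approximation guarantee for $a_k$ and the choice of $y^k$ now give

$$\tilde W(a_k)\ge\alpha\tilde W(a^*)+\langle u^k,x^k-h\rangle\ge\alpha W(a^*)+\langle u^k,x^k-y^k\rangle.$$

Online gradient ascent on a ball of radius $r$, started at the center with gradients of norm at most $G$ and step $r/(G\sqrt T)$, has regret at most $rG\sqrt T$ (Zinkevich 2003). With $r=1/8$ and $G=2K$, the average of the last inner products is at least $D/8-K/\sqrt T$. Using (4),

$$\tilde W(\mu)\ge\alpha W(a^*)+qD/8-(1-q)\Delta-K/\sqrt T.$$

The choice of $q$ ensures $qD/8\ge(1-q)\Delta$. □

**Theorem 3.** *With $\tau=\Theta(T^{2/3}L^{1/3})$, the separated mode has regret $O(T^{2/3}L^{1/3})$. The adaptive mode has regret $O(\tau+L\sqrt{nT})$ and is $\tilde O(T/\tau^{1/4})$-truthful. In particular, $\tau=\Theta(L\sqrt{nT})$ gives regret $O(L\sqrt{nT})$ and $\Gamma=\tilde O(T^{7/8})$.*

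*Proof.* The tests cost $O(\tau)$, which also covers the case $\tau\ge T$. Rounding and the failure of (3) cost $O(1)$. In separated mode, the other slots cost at most $T\Delta$, by (4). In adaptive mode they cost $O(L\sqrt{nT})$, by Lemmas 2 and 3. The incentive bound is Theorem 2. □

The following standard consequence of optimism shows that our lower bound needs both incentives and approximation.

**Proposition 1.** *Without incentive constraints, regret $O(L\sqrt{nT})$ is attainable for every $\alpha$. For $\alpha=1$, it is attainable with $\Gamma=O(L\sqrt{nT})$.*

*Proof.* After $\lceil3136K^4L\rceil$ tests, execute $a^t=A^t(\tilde c,\theta)$. Lemma 2 bounds the regret.

For $\alpha=1$, pay consumer $i$ the amount $W^t(a^t;(0,\hat c_{-i}),\theta)$ in each later slot, as in Groves (1973). By the estimates in Lemma 2, her expected utility under any bid is within $O(L\sqrt{nT})$ of $\sum_t\mathbb E\,W^t(a^t;(c_i,\hat c_{-i}),\lambda)$. Truthful bidding maximizes this sum up to the regret. □

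## The Cost of Exact Truthfulness

**Theorem 4.** *There are absolute constants $C,c_0>0$ with the following property. Fix $0<\alpha<1$, and let $K$ be at least a constant depending only on $\alpha$. Suppose $n\ge C\ln(2QT)$ and $1\le R\le10^{-6}T^{2/3}$. If a $\Gamma$-truthful black-box mechanism makes at most $Q\ge1$ queries and has regret at most $R$, then*

$$\Gamma\ \ge\ \frac{c_0\,T}{\sqrt R\,\ln^2(2QT)}.$$

The proof compares two bid profiles, $c'$ and $c''$. At $c'$, low regret requires learning certain ARs accurately. Given accurate estimates, the solver slightly raises its offers to a group of consumers. At $c''$ these consumers are cheaper, so truthfulness requires offers at least as large. But at $c''$ the same learning is too expensive.

### Construction

Put $\varepsilon=10^{-5}/\sqrt R$, $\beta=\varepsilon/72$ and $\zeta=1/100$. The assumption on $R$ gives

$$1/T\le R/T\le10^{-4}\varepsilon=0.0072\beta. \tag{5}$$

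Choose a multiple $m$ of 16, with $m=\Theta(\ln(2QT))$, such that

$$m\ge10^7,\qquad Qme^{-m/512}\le e^{-m/1024},\qquad 4Qe^{-m\zeta^2/18}\le1/T. \tag{6}$$

All slots are identical. The shortage $e$ is large enough that every $g$ below is nonnegative.

**Consumers.** A set $G$ of $3m$ consumers has AR 1. It is split into equal parts $G_1,G_2,G_3$. On these parts, the two bid profiles are

$$c'=(1,2,2),\qquad c''=(1,1,2).$$

A set $J$ consists of $m$ pairs $j+,j-$, all with CPR 1. For a secret $s\in\{-1,1\}^m$, their ARs are $1/2\pm2\varepsilon s_j$. Any remaining consumers receive offers only in the test dispatch.

**Dispatches.** A *pattern* $\rho\in[-1,1]^m$ offers $(1\pm\rho_j)/(2m)$ to consumer $j\pm$. A *mask* is a pattern with $\|\rho\|_1\le m/8$. The allowed patterns are the masks and $s/2$. Let $b_0=6/(1-\alpha)$. Table 1 lists the dispatches.

| Dispatch | Offers to $G$ | Offers to $J$ | $e-g$ | $b$ |
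|---|---|---|---|---|
| $X_\rho$ | $3/m$ on $G_1$, zero elsewhere | pattern $\rho$ | $9/2$ | $b_0+5$ |
| $Y_\rho$ | $1/m$ on all of $G$ | pattern $\rho$ | $9/2$ | $b_0+11/2$ |
| $Z$ | zero | zero | $1$ | $b_0+3/2$ |

*Table 1: The three types of dispatch.*

The test dispatch offers $1/n$ to everyone and has $e-g=1$ and $b=b_0$. Its welfare is at most $b_0$.

Let $\eta=2\varepsilon\langle\rho,s\rangle/m$. Then $|\eta|\le\varepsilon/4$ for masks, and $\eta=\varepsilon$ for $s/2$. Write $W$ for welfare at the true ARs. Substitution in (1) gives

$$\begin{aligned}
W(X_\rho)&=b_0+\tfrac12+\eta-\eta^2&&\text{at }c'\text{ and }c'',\\
W(Y_\rho)&=b_0+\eta-\eta^2&&\text{at }c''\text{, and one less at }c',\\
W(Z)&=b_0+\tfrac12&&\text{always.}
\end{aligned} \tag{7}$$

**Revealing queries.** For a query $(c,\theta)$, put $d_i=c_i\theta_i$ and

$$z_j=(\theta_{j+}-\theta_{j-},\ d_{j+}-d_{j-})\in\mathbb R^2.$$

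The welfare of $X_\rho$ or $Y_\rho$ at this query depends on $\rho$ only through $\sum_j\rho_jz_j$. Call the query *ordinary* if some mask satisfies $\sum_j\rho_jz_j=\sum_j(s_j/2)z_j$, and *revealing* otherwise. This property depends only on the inputs for $J$.

**Lemma 4.** *For uniformly random $s$, a fixed query is revealing with probability at most $me^{-m/512}$.*

*Proof.* Every finite family in $\mathbb R^2$ has a subfamily of at most two vectors that represents all its members with coefficients in $[-1,1]$. Indeed, take a basis of its span of maximum volume and apply Cramer's rule (Awerbuch and Kleinberg 2008).

Successively remove $k=m/16$ such subfamilies from the $z_j$. Let $v$ be the sum of $(s_j/2)z_j$ over the remaining indices. Represent $v$ in each removed subfamily. By Hoeffding's inequality, each coefficient exceeds $k/2$ in absolute value with probability at most $2e^{-k^2/(2m)}=2e^{-m/512}$. There are at most $2k$ coefficients.

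If none exceeds $k/2$, average the $k$ representations and add $s_j/2$ at each removed index. This represents the full sum using at most $m/8$ nonzero coefficients, all in $[-1,1]$. These coefficients form a mask. □

**Solvers.** At a query, let $V_X,V_Y,V_Z$ be the largest welfare of each type. Let $\bar d_r$ and $\bar\theta_r$ be averages over $G_r$. We define four instances. Their solvers select the type of highest score in Table 2, breaking ties in the order $Z,Y,X$.

| Instance | Score of $X$ | Score of $Y$ | Score of $Z$ |
|---|---|---|---|
| $I_0$, $I_2$ | $-\infty$ | $V_Y$ | $V_Z$ |
| $I_1$ | $V_X$ | $V_Y$ | $V_Z$ |
| $I_*$ | $V_X-\Pi$ | $V_Y$ | $V_Z$ |

*Table 2: The four solvers.*

The penalty is

$$\Pi=\begin{cases}\max(0,\bar d_3-\bar d_2-\zeta)&\text{if }|\bar\theta_2-\bar\theta_3|\le\zeta,\\ +\infty&\text{otherwise.}\end{cases}$$

Within the selected type, the solver takes a pattern of maximum welfare. It prefers masks, and then uses lexicographic order. Thus $s/2$ is never selected at an ordinary query. Instance $I_0$ allows only masks, so it does not depend on $s$.

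At a revealing query, the solvers of $I_1,I_2,I_*$ *boost* the selected dispatch. They add $\beta/m$ to every offer in $G$, and add $9\beta$ to $b$.

Residuals in Table 1 lie in $[1/2,9/2]$ at every query. Boosting therefore lowers the quadratic cost by between $0$ and $27\beta$, and raises the consumers' cost by at most $9\beta$. Hence, at every query,

$$0\le\text{(welfare after boosting)}-\text{(welfare before boosting)}\le36\beta=\varepsilon/2. \tag{8}$$

**Feasible sets.** Each feasible set contains the test dispatch and all dispatches of the types and patterns its solver allows. Except in $I_0$, it contains their boosted versions too. It also contains one dispatch that the solver never returns, defined as follows.

Let $a=(x,g,b)$ have supply $S=\langle x,\lambda\rangle$ and residual $r$ at the true ARs. Its *twin* is

$$a^\dagger=\Big(\frac x\alpha,\ \ g-S\Big(\frac1\alpha-1\Big),\ \ \frac{b-(1-\alpha)r^2}{\alpha}\Big).$$

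Expanding (1) gives

$$\alpha W^t(a^\dagger;c,\theta)=W^t(a;c,\theta)-\Big(\frac1\alpha-1\Big)\big(\langle x,\theta\rangle-S\big)^2. \tag{9}$$

Instance $I_1$ contains the twin of $X_{s/2}$. The other instances contain the twin of $Z$. By (9), the benchmark $\alpha\,\mathrm{OPT}$ at the true ARs is at least $W(X_{s/2})$ in $I_1$, and at least $W(Z)$ in the others. All dispatches obey a bound $K$ that depends only on $\alpha$.

### The solvers are valid

**Lemma 5.** *All four solvers satisfy Definition 1.*

*Proof.* We first check approximation. Since $\Pi\ge0$, (8) shows that every output has welfare at least $V_Z=b_0+1/2$. Every feasible dispatch other than the twin has welfare at most $b_0+6$, and $\alpha(b_0+6)\le b_0$. The twin is handled by (9), since every output is at least as good as the dispatch whose twin was added.

For monotonicity, boosting can be ignored. It changes offers only in $G$, and whether it occurs depends only on inputs for $J$.

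- *Case 1: $i\in J$.* With the other inputs fixed, the solver maximizes an expression $f(a)-c_i\theta_ix_i$ over a fixed set of dispatches. Adding the optimality inequalities at two costs shows that $x_i$ is nonincreasing in $c_i$.

- *Case 2: $i\in G$.* Lower $d_i$ continuously. In units of $1/m$, the offers to $i$ and the rates at which the finite scores increase are:

| Consumer | Offers in $(X,Y,Z)$ | Rates for $(X,Y,Z)$ |
|---|---|---|
| $i\in G_1$ | $(3,1,0)$ | $(3,\ 1,\ 0)$ |
| $i\in G_2$ | $(0,1,0)$ | (in $[-1,0]$, $1$, $0$) |
| $i\in G_3$ | $(0,1,0)$ | (in $[0,1]$, $1$, $0$) |

A type with a strictly larger offer always has a weakly larger rate. Since ties are broken in a fixed order, the offer to $i$ cannot decrease. □

From now on, the partition and the secret are uniformly random and independent. Probabilities and expectations include them.

**Lemma 6.** *At bids $c'$, the runs in $I_*$ and $I_1$ can be coupled to agree with probability at least $1-1/T$. At bids $c''$, the same holds for $I_*$ and $I_2$.*

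*Proof.* Use the same randomness and responses in both runs.

The run in $I_1$ at $c'$ does not depend on how $G\setminus G_1$ is split into $G_2$ and $G_3$. Apply Hoeffding's inequality for sampling without replacement, together with (6). With probability at least $1-1/T$, all its queries satisfy

$$|\bar d_2-\bar d_3|\le\zeta,\qquad|\bar\theta_2-\bar\theta_3|\le\zeta.$$

At these queries $\Pi=0$, so the two solvers agree.

Similarly, the run in $I_2$ at $c''$ does not depend on how $G\setminus G_3$ is split. With probability at least $1-1/T$, all its queries satisfy

$$|\bar d_1-\bar d_2|\le\zeta,\qquad|\bar\theta_1-\bar\theta_2|\le\zeta.$$

We show that $I_*$ does not select type $X$ at such a query. This is clear if $\Pi=\infty$. Otherwise $|\bar\theta_2-\bar\theta_3|\le\zeta$. The residuals of $X_\rho$ and $Y_\rho$ then differ by at most $3\zeta$, so their squares differ by at most $27\zeta$. Also,

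$$-3\bar d_1-\Pi\le-(\bar d_1+\bar d_2+\bar d_3)+3\zeta.$$

Hence $V_X-\Pi\le V_Y-1/2+30\zeta<V_Y$, and the two solvers agree. □

### Low regret reverses the order of the offers

Every dispatch that the mechanism can execute makes the same offer to all members of $G_2$. For $i\in G_2$, define in instance $I_*$

$$\omega(c)=\frac mT\,\mathbb E\sum_tx_i^t\quad\text{under bids }c.$$

**Lemma 7.** $\omega(c')\ge0.49\beta$.

*Proof.* Consider $I_1$ at $c'$. Let $f$ be the expected fraction of slots that use a boosted dispatch.

An available unboosted dispatch is the test, is $Z$, or uses a mask. By (7), its welfare is at least $\varepsilon/2$ below $W(X_{s/2})$. By (8), a boosted dispatch is at most $\varepsilon/2$ above $W(X_{s/2})$. Therefore

$$R/T\ge(1-f)\varepsilon/2-f\varepsilon/2.$$

By (5), $f\ge1/2-10^{-4}$. A boosted dispatch offers at least $\beta/m$ to each member of $G_2$. Lemma 6 now gives $\omega(c')\ge\beta(f-1/T)\ge0.49\beta$. □

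**Lemma 8.** $\omega(c'')\le0.05\beta$.

*Proof.* All runs in this proof use bids $c''$. Let $N$ count the slots whose dispatch is neither $Z$ nor boosted $Z$. Only these slots give responses from $J$. In $I_0$ and $I_2$, each has regret at least $1/3$, by (7) and (8).

Let $p$ be the probability that the run in $I_2$ makes a revealing query. This run agrees with the run in $I_0$ until such a query occurs. So $p$ is also the probability of that event in $I_0$.

In $I_0$ no slot has negative regret, and therefore $\mathbb E_{I_0}N\le3R$. Let $P$ be the joint law of the partition, the secret and this run. Let $P_0$ be the same law when the ARs of $J$ are replaced by $1/2$. One response from $J$ contributes at most $16\varepsilon^2$ to the relative entropy. The chain rule gives

$$\mathrm{KL}(P\|P_0)\le32m\varepsilon^2\,\mathbb E_{I_0}N\le96m\varepsilon^2R.$$

Under $P_0$ the queries are independent of $s$. By Lemma 4 and (6), a revealing query then occurs with probability at most $e^{-m/1024}$. Every event $E$ satisfies $P(E)\ln(1/P_0(E))\le\mathrm{KL}(P\|P_0)+\ln2$, by data processing. Thus

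$$p\le1024\big(96\varepsilon^2R+(\ln2)/m\big)\le10^{-4}.$$

Now return to $I_2$. Negative regret there requires an earlier revealing query, and is at most $36\beta$ in magnitude per slot. Hence

$$R\ge\tfrac13\mathbb E_{I_2}N-36\beta Tp.$$

For $i\in G_2$, the quantity $mx_i^t$ is at most the indicator that slot $t$ is counted by $N$, plus $\beta$ if the dispatch is boosted. By Lemma 6 and (5),

$$\omega(c'')\le\frac{\mathbb E_{I_2}N}{T}+\beta p+\frac2T\le109\beta p+\frac{5R}{T}\le0.05\beta.\qquad\square$$

*Proof of Theorem 4.* Fix the partition and the secret, and work in $I_*$. Move from $c'$ to $c''$ by lowering the bids in $G_2$ from 2 to 1, one consumer at a time.

At one step, let $H(v)$ and $M(v)$ be that consumer's expected total reduction and payment when she bids $v$. By $\Gamma$-truthfulness,

$$M(1)-H(1)\ge M(2)-H(2)-\Gamma,$$
$$M(2)-2H(2)\ge M(1)-2H(1)-\Gamma.$$

Adding gives $H(1)\ge H(2)-2\Gamma$. All members of $G_2$ have AR 1 and receive equal offers, so these inequalities telescope over the $m$ steps. Averaging over the partition and the secret,

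$$\omega(c'')\ge\omega(c')-2\Gamma m^2/T. \tag{10}$$

Lemmas 7 and 8 give $\Gamma\ge\beta T/(5m^2)$, which is the claimed bound. □

**Corollary 1.** *Fix $\alpha$ and $K$ as in Theorem 4. Suppose $T\ge10^9$, $Q\ge4nT^2$ and $n\ge C\ln(2QT)$. The optimal regret of truthful black-box mechanisms is $\Omega(T^{2/3})$ and $O(T^{2/3}L^{1/3})$. The upper bound is attained by a deterministic, DSIC, IR, exploration-separated mechanism.*

*Proof.* Apply Theorem 4 with $\Gamma=0$ and $R=10^{-6}T^{2/3}$. The upper bound follows from Theorems 1–3. □

### Allowing offers to be withdrawn

Say that there is *free disposal* if lowering offers preserves feasibility, and the mechanism may lower the offers of any available dispatch. The lower bound extends to this setting under two changes.

**Theorem 5.** *Theorem 4 holds with free disposal if (i) some consumers may have a known AR of 1, which is built into the solver and cannot be varied in queries, and (ii) $K\ge C_\alpha\ln^4(2QT)$, for a constant $C_\alpha$ depending only on $\alpha$.*

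*Proof.* Fix $\theta_i=1$ on $G$ and put $V=10^4m^2/\alpha$. Modify the construction as follows.

- Divide all pattern offers by $2V-1$.
- Choose $g$ so that $X_\rho$, $Y_\rho$ and $Z$ have residual $V$ when $\eta=0$. Choose $b$ to preserve their values in (7) at $\eta=0$.
- Give the test dispatch $e-g=V+1$ and $b=b_0+V^2$.
- When boosting, also lower $g$ by $3\beta$, so that the residual is unchanged.

Then (7) holds with $\eta^2/(2V-1)^2$ in place of $\eta^2$. Equations (8) and (9) and the welfare bound $b_0+6$ remain valid. The residuals of $X_\rho$ and $Y_\rho$ are now equal at every query, and $K=O_\alpha(m^4)$ suffices.

Every residual, including those of twins, is at least $V-1$. Withdrawing $\delta$ units from consumer $i$ therefore lowers welfare by at least $V\theta_i\delta$. Closing the feasible sets under withdrawal does not change their optima, and withdrawal gives no additional observations. Thus Lemmas 4–8 hold with $\omega$ measured before withdrawal.

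At every profile on the chain in $I_*$, an available dispatch exceeds the benchmark by at most $3\varepsilon/2$ before withdrawal. If $S$ is the expected total amount withdrawn from $G$, the regret bound gives

$$VS\le R+3\varepsilon T/2\le2\varepsilon T.$$

Each step of the chain loses at most $S$ further units. So (10) holds with an additional loss of $2\varepsilon m^2/V\le0.015\beta$. Lemmas 7 and 8 still give $\Gamma\ge\beta T/(5m^2)$. □

## Conclusion and Future Work

With a black-box approximate solver, the exploration cost paid by MAB-MDR's design is necessary for exact truthfulness, up to a logarithmic factor. Randomization does not reduce its order, and neither does asking for truthfulness only in expectation. Allowing a vanishing gain per slot from lying restores square-root regret, given the solver's cost margin.

Several questions remain. For regret $\tilde O(\sqrt T)$, logarithmically many consumers and polynomially many queries, the smallest possible gain lies between $\tilde\Omega(T^{3/4})$ and $\tilde O(T^{7/8})$. Our lower bound is a worst case over solvers and uses offers of variable size. It does not settle all-or-nothing offers, free disposal when every AR can be varied in queries, or the unconstrained quadratic problem with a specially designed solver.

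## References

Agarwal, A.; Ghuge, R.; Nagarajan, V.; and Zhuo, Z. 2024. Semi-bandit learning for monotone stochastic optimization. arXiv:2312.15427.

Archer, A., and Tardos, É. 2001. Truthful mechanisms for one-parameter agents. In *FOCS*.

Awerbuch, B., and Kleinberg, R. 2008. Online linear optimization and adaptive routing. *Journal of Computer and System Sciences* 74(1).

Babaioff, M.; Kleinberg, R. D.; and Slivkins, A. 2015. Truthful mechanisms with implicit payment computation. *Journal of the ACM* 62(2).

Babaioff, M.; Sharma, Y.; and Slivkins, A. 2009. Characterizing truthful multi-armed bandit mechanisms. In *EC*.

Carr, R., and Vempala, S. 2002. Randomized metarounding. *Random Structures & Algorithms* 20(3).

Chawla, S.; Immorlica, N.; and Lucier, B. 2012. On the limits of black-box reductions in mechanism design. In *STOC*. See also arXiv:1109.2067.

Chen, W.; Wang, Y.; and Yuan, Y. 2013. Combinatorial multi-armed bandit: General framework and applications. In *ICML*.

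Chen, Y.; Feng, S.; and Zhao, S. 2026. Contextual procurement auctions with bandit learning. arXiv:2607.05813.

Devanur, N. R., and Kakade, S. M. 2009. The price of truthfulness for pay-per-click auctions. In *EC*.

Feige, U.; Mirrokni, V. S.; and Vondrák, J. 2011. Maximizing non-monotone submodular functions. *SIAM Journal on Computing* 40(4).

Groves, T. 1973. Incentives in teams. *Econometrica* 41(4).

Harada, T.; Kawase, Y.; and Sumita, H. 2026. Beyond monotonicity: Stochastic online optimization under semi-bandit feedback. arXiv:2611.02739.

Jain, S., and Gujar, S. 2020. A multiarmed bandit based incentive mechanism for a subset selection of customers for demand response in smart grids. In *AAAI*.

Jain, S.; Narayanaswamy, B.; and Narahari, Y. 2014. A multiarmed bandit incentive mechanism for crowdsourcing demand response in smart grids. In *AAAI*.

Kakade, S. M.; Kalai, A. T.; and Ligett, K. 2009. Playing games with approximation algorithms. *SIAM Journal on Computing* 39(3).

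Kandasamy, K.; Gonzalez, J. E.; Jordan, M. I.; and Stoica, I. 2023. VCG mechanism design with unknown agent values under stochastic bandit feedback. *JMLR* 24.

Lavi, R., and Swamy, C. 2011. Truthful and near-optimal mechanism design via linear programming. *Journal of the ACM* 58(6).

Li, Y.; Hu, Q.; and Li, N. 2020. A reliability-aware multi-armed bandit approach to learn and select users in demand response. *Automatica* 119.

Myerson, R. B. 1981. Optimal auction design. *Mathematics of Operations Research* 6(1).

Zinkevich, M. 2003. Online convex programming and generalized infinitesimal gradient ascent. In *ICML*.
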